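# Propagation-Separation up to the Edges: the Critical Dimension is Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The propagation-separation (PS) procedure of Polzehl and Spokoiny (2006) was designed to average, at every design point, over the whole homogeneous region containing it. Existing theory guarantees only the accuracy of the largest ball around the point that fits into the region, unless the jumps are so high that single observations reveal them. We show that whether the design goal is met depends on the dimension. In dimensions one and two, PS uses the whole region outside a boundary layer of width of order $(\log n/\Delta^2)^{1/d}$, where $\Delta$ is the contrast. The same sample is used in all iterations. The result holds for every contrast above a constant, and for arbitrary contrast if the window centers are rounded to a grid. In the latter case a two-valued image is estimated at the rate $n^{-1/2}$ outside the layer. In dimension three and higher the statement is false. For a two-valued image with a flat edge, the error at a polynomial distance from the edge can be as large as that of the inscribed ball. The cause is a selection bias from reusing the sample: with independent samples in the iterations, the positive result holds in every dimension.

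*Keywords:* adaptive weights, propagation, separation, memory step, edges, selection bias, critical dimension

*AMS Subject Classification:* 62G05, Secondary: 62G08, 62H35

## 1 Introduction

A point close to an edge of an image has only a small homogeneous ball around it, although it may belong to a very large homogeneous region. Bandwidth selection, as in Lepski, Mammen and Spokoiny (1997), can exploit only the ball. Adaptive weights smoothing was introduced by Polzehl and Spokoiny (2000) to exploit the region. Polzehl and Spokoiny (2006), cited below as PS2006, developed it into the *propagation-separation* (PS) procedure for local likelihood models.

The theory in PS2006 does not establish this advantage. Its propagation and oracle results require the parameter to be nearly constant on a full ball. At distance $\rho$ from an edge, measured in grid units, they give the accuracy $(\log n/\rho^d)^{1/2}$, as bandwidth selection does. Its separation result concerns two points that are already well estimated, and so does not cover the blurred layer along an edge. In addition, propagation is proved under Assumption S0, which declares the weights independent of the observations.

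Becker and Mathé (2013) and Becker (2013) omit the memory step and replace S0 by a propagation condition, to be calibrated by simulation. They obtain the accuracy of the whole region if the jumps are separated exactly at every step, including the first. With the recommended one-point initialization, this requires a contrast at least of order $\sqrt{\log n}$. Arias-Castro, Salmon and Willett (2012) show that Yaroslavsky's filter matches the *membership oracle*, which knows the partition, also when the noise is small enough for pixelwise classification. Zhu, Fan and Kong (2014) study adaptive weights when the number of replicated images grows. At a fixed noise level there are results for other methods. Polzehl and Spokoiny (2003) select a window from a prescribed family, and Salmon, Willett and Arias-Castro (2012) bound the integrated risk of a two-stage filter with oracle bandwidths.

This paper asks whether the PS iteration itself finds the whole region. We obtain three results.

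1. **For $d\le2$ it does** (Theorem 4.3(i) and Corollary 4.6). Outside a layer of width of order $(\log n/\Delta^2)^{1/d}$ and away from junctions of three regions, PS has the accuracy of the membership oracle up to a logarithm. Lipschitz edges suffice, and S0 is not assumed. The contrast $\Delta$ only has to exceed a constant. If the window centers are rounded, it may be arbitrarily small.
2. **For $d\ge3$ it does not** (Theorem 5.1). For every $\nu<1/d$ there is a two-valued image with a flat edge on which the error at distance $\rho=n^\nu$ is of order $(\log n/\rho^d)^{1/2}$. The inscribed-ball bound therefore cannot be improved in general.
3. **With a new sample in every iteration, it does in all dimensions** (Theorem 4.3(ii)). Thus independence of weights and observations can change the rate by a power of $n$.

Two mechanisms lie behind these results. The first is a new role of the memory step. If its critical value is sufficiently smaller than that of the statistical penalty, blurred estimates are frozen before they can be drawn to the wrong side of an edge. In the later steps no foreign observation enters the local model of a point outside the layer.

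The second mechanism is that a point of the layer on the correct side is kept or dropped according to the noise around it. If the layer has width $R$, a window of radius $h$ consists of about $(h/R)^d$ cells of size $R$. About $(h/R)^{d-1}$ of them lie in the layer. Their selection errors can all have the same sign, whereas the ordinary noise adds up to order $(h/R)^{d/2}$. The comparison of $d-1$ with $d/2$ gives the critical dimension.

Sections 2 and 3 fix the model and the procedure. Section 4 proves the positive results and Section 5 the negative one. The deviation bounds needed in Section 4 are proved in Section 6.

## 2 The local likelihood model

The design is the grid $\mathcal X=\{0,\dots,m-1\}^d$, with $m\ge2$ and $n=m^d$. We write $B(i,h)=\{j\in\mathcal X:|j-i|\le h\}$ and $A^c=\mathcal X\setminus A$. The observations are
$$Y_j=\theta_j+\varepsilon_j,\qquad j\in\mathcal X .$$
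The parameters $\theta_j$ lie in a closed interval $\Theta$ of length $D\in(0,\infty]$. Let $\pi$ be the projection onto $\Theta$ and $\mathcal K$ the Kullback-Leibler divergence of the model. We use only the following properties.

**(A1)** The $\varepsilon_j$ are independent, and $\mathbf Ee^{z\varepsilon_j}\le e^{z^2/2}$ for all real $z$ with $|z|\le D$. For some $\varkappa\ge1$,
$$\varkappa^{-1}|v-v'|\le\mathcal K^{1/2}(v,v')\le\varkappa|v-v'|,\qquad v,v'\in\Theta .$$

**Example 2.1.** Gaussian regression with unit variance satisfies A1 with $\Theta=\mathbb R$ and $\mathcal K(v,v')=(v-v')^2/2$.

**Example 2.2.** Consider a regular exponential family parametrized by its mean, such as the Bernoulli, Poisson or exponential family. Let $\Theta$ be a compact interval in the interior of the range of means. Then $\mathbf Ee^{z\varepsilon_j}\le e^{\sigma^2z^2/2}$ for $|z|\le z_0$, with some $\sigma,z_0>0$. Enlarge $\sigma$ until $\sigma^2z_0\ge D$ and divide the data by $\sigma$. This gives A1.

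In both examples, the maximizer over $\Theta$ of the log-likelihood with weights $w_j$ is $\pi(\sum_jw_jY_j/\sum_jw_j)$.

## 3 The propagation-separation procedure

### 3.1 Definition of weights

Fix $a>1$ and put $h_k=a^k/2$. Let $k^*$ be the last $k$ with $h_k\le m$.

**(A2)** The kernels $K_{\rm loc},K_{\rm st},K_{\rm me}$ are nonincreasing, equal one at zero, and vanish on $(1,\infty)$. Moreover $K_{\rm loc}(1/4)>0$, and $K_{\rm st}=K_{\rm me}=1$ on $[0,p_0]$ for some $p_0>0$.

A statistical kernel with such a plateau is used, for example, by Becker and Mathé (2013).

We allow the window centers to be rounded. Fix $\delta\in[0,1/(4\sqrt d)]$. Let $s_k$ be the largest power of two not exceeding $\max\{1,\delta h_k\}$, and put $[i]_k=s_k\lfloor i/s_k\rfloor$ coordinatewise. Define
$$\overline w_{ij}^{(k)}=K_{\rm loc}\bigl(|[i]_k-j|^2/h_k^2\bigr),\qquad \overline N_i^{(k)}=\sum_j\overline w_{ij}^{(k)} .$$
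The choice $\delta=0$ gives the location weights of PS2006. In all cases $|[i]_k-i|\le h_k/4$, so
$$K_{\rm loc}(1/4)\,\mathbf 1\{|i-j|\le h_k/4\}\le\overline w_{ij}^{(k)}\le\mathbf 1\{|i-j|\le2h_k\},\qquad ch_k^d\le\overline N_i^{(k)}\le Ch_k^d. \tag{3.1}$$
Constants $c,C$ are positive and may change from line to line. They depend only on $d,a,\varkappa$, the kernels, and the shape constant $\kappa$ of Section 4.2.

### 3.2 The procedure

Start with $\widehat\theta_i^{(0)}=\pi(Y_i)$ and $N_i^{(0)}=1$. For $k=1,\dots,k^*$ and every $i$, compute
$$w_{ij}^{(k)}=\overline w_{ij}^{(k)}K_{\rm st}\Bigl(\lambda^{-1}N_i^{(k-1)}\mathcal K\bigl(\widehat\theta_i^{(k-1)},\widehat\theta_j^{(k-1)}\bigr)\Bigr),$$
$$\widetilde N_i^{(k)}=\sum_jw_{ij}^{(k)},\qquad \widetilde\theta_i^{(k)}=\pi\Bigl(\sum_jw_{ij}^{(k)}Y_j\big/\widetilde N_i^{(k)}\Bigr).$$
The memory step sets $\eta=K_{\rm me}\bigl(\tau^{-1}\overline N_i^{(k)}\mathcal K(\widetilde\theta_i^{(k)},\widehat\theta_i^{(k-1)})\bigr)$ and
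$$\widehat\theta_i^{(k)}=\eta\widetilde\theta_i^{(k)}+(1-\eta)\widehat\theta_i^{(k-1)},\qquad N_i^{(k)}=\eta\widetilde N_i^{(k)}+(1-\eta)N_i^{(k-1)} .$$
The final estimate is $\widehat\theta_i=\widehat\theta_i^{(k^*)}$. As in the theoretical part of PS2006, the minimal memory effect is zero.

We call $(\widehat\theta_i^{(k)},N_i^{(k)})$ the *state* of $i$. A step is *accepted* at $i$ if $\eta=1$ and *rejected* if $\eta=0$. In the *resampled procedure*, each step $k$ uses its own independent copy of the sample. Unless this is stated, one sample is used throughout.

### 3.3 Choice of parameters

Write
$$Q=\sqrt{\lambda/\tau},\qquad t_k=\sqrt{\tau/h_k^d},\qquad q=t_{k-1}/t_k=a^{d/2}.$$
We always assume $Q\ge1$. The case of interest is $\tau=C_\tau\log n$ with large constants $C_\tau$ and $Q$. This lies within the parameter range of the theorems in PS2006. At step $k$ the memory step tolerates changes of order $t_k$. In a fully grown local model, the statistical penalty tolerates differences of order $Qt_k$.

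## 4 Propagation up to the edges

### 4.1 Stability and propagation in a ball

Part (a) of the first lemma is Proposition 5.6 of PS2006.

**Lemma 4.1.** *Under A1 and A2 there are constants $C_1\ge1$ and $\beta\in(0,1]$ such that the following hold for any data.*

*(a) $|\widehat\theta_i^{(k')}-\widehat\theta_i^{(k)}|\le C_1t_k$ for $k'\ge k$.*

*(b) If $|\widehat\theta_i^{(k-1)}-v|\le\beta t_{k-1}$ and $|\widetilde\theta_i^{(k)}-v|\le\beta t_k$ for some $v$, then step $k$ is accepted at $i$.*

*(c) If $|\widehat\theta_i^{(k-1)}-\widehat\theta_j^{(k-1)}|\le2\beta Qt_{k-1}$, then $w_{ij}^{(k)}=\overline w_{ij}^{(k)}$.*

*(d) If $N_i^{(k-1)}|\widehat\theta_i^{(k-1)}-\widehat\theta_j^{(k-1)}|^2>\varkappa^2\lambda$, then $w_{ij}^{(k)}=0$.*

*Proof.* If $\eta>0$, then $|\widetilde\theta_i^{(k)}-\widehat\theta_i^{(k-1)}|\le\varkappa(\tau/\overline N_i^{(k)})^{1/2}\le Ct_k$. Summing a geometric series gives (a). By (3.1) and induction, $N_i^{(k-1)}\le Ch_{k-1}^d$. Hence the arguments of $K_{\rm me}$ in (b) and of $K_{\rm st}$ in (c) are at most $C\beta^2$, which is at most $p_0$ for small $\beta$. In (d) the argument of $K_{\rm st}$ exceeds one. □

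Denote the nonadaptive estimate and its target by
$$\check\theta_i^{(k)}=\pi\Bigl(\sum_j\overline w_{ij}^{(k)}Y_j\big/\overline N_i^{(k)}\Bigr),\qquad\overline\theta_i^{(k)}=\sum_j\overline w_{ij}^{(k)}\theta_j\big/\overline N_i^{(k)} .$$
For a constant $\omega\le\beta/2$, fixed below, we work on the event
$$|\check\theta_i^{(k)}-\overline\theta_i^{(k)}|\le\omega t_k\qquad\text{for all }i\text{ and all }k\le k^*. \tag{4.1}$$
Put $r_k=2(h_0+\dots+h_k)$ and $g=2a/(a-1)$, so that $r_k\le gh_k$.

**Lemma 4.2.** *Suppose (4.1) holds and $|\theta_j-v|\le\beta t_k/2$ on $B(i,r_k)$. Then the state of $i$ at step $k$ is $(\check\theta_i^{(k)},\overline N_i^{(k)})$, and $|\widehat\theta_i^{(k)}-v|\le\beta t_k$.*

*Proof.* By (4.1), $|\check\theta_i^{(k)}-v|\le\beta t_k$. This settles the case $k=0$. For $k\ge1$, every $j\in B(i,2h_k)$ satisfies the hypothesis with $k-1$. By induction and Lemma 4.1(c), all weights of $i$ at step $k$ are nonadaptive. The step is accepted by Lemma 4.1(b). □

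Together with Lemma 4.1(a), this gives the accuracy $C(\tau/\rho^d)^{1/2}$ at the center of a homogeneous ball of radius $\rho\le m$. We now let the windows cross an edge.

### 4.2 The main result

Fix a point $x$, a set $A\ni x$, and a step $T\le k^*$. Put $\mathcal B=B(x,gh_T)$. Let $\partial A$ be the set of points of $A^c$ with a nearest neighbor in $A$. For a contrast $\Delta>0$, the width of the boundary layer is
$$R=C_2\max\{1,\lambda/\Delta^2\}^{1/d}, \tag{4.2}$$
with $C_2$ specified below. The assumptions involve a shape constant $\kappa\in(0,1]$.

**(A3)** On $A\cap\mathcal B$, $|\theta_j-\theta_x|\le\beta t_T/4$. There is a sign $\sigma$ such that $\kappa\Delta\le\sigma(\theta_j-\theta_x)\le\Delta$ on $A^c\cap\mathcal B$.

**(A4)** For all $i\in\mathcal B$ and $0<h\le h_T$, the ball $B(i,h)$ contains a ball $B(y,\kappa h)$, $y\in\mathcal X$, that lies entirely on the same side, $A$ or $A^c$, as $i$.

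**(A5)** For all $i\in\mathcal B$ and $h\ge R$, the set $\partial A\cap B(i,h)$ can be covered by at most $\kappa^{-1}(h/R)^{d/2}$ balls of radius $R$.

A digitized Lipschitz domain in the interior of the cube satisfies A4 with $\kappa$ independent of $m$. Its covering numbers are $O((h/R)^{d-1})$, so it also satisfies A5 when $d\le2$.

**Theorem 4.3.** *There are constants $C_2,C_3,Q_0,C$ with the following property. Assume A1–A4, $Q\ge Q_0$, $\tau\ge C_3\log n$, and $\operatorname{dist}(x,A^c)>R$. Assume also one of the following:*

*(i) one sample is used in all steps, A5 holds, and*
$$\max\{\Delta^2,\ \delta^d\tau\}\ge C_3Q^2; \tag{4.3}$$

*(ii) the resampled procedure is used.*

*Then, on an event $\Omega$ of probability at least $1-n^{-3}$,*
$$|\widehat\theta_x-\theta_x|\le C\sqrt{\tau/h_T^d}. \tag{4.4}$$
*In case (i), if $\delta>0$ and $\theta$ is constant on $A\cap\mathcal B$, then also*
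$$\mathbf E\bigl(|\widehat\theta_x^{(T)}-\theta_x|\mathbf 1_\Omega\bigr)\le CQ(\delta h_T)^{-d/2}. \tag{4.5}$$

**Remark 4.1.** The distance from $x$ to the edge does not enter these bounds. For a two-valued image one may take $T=k^*$. Then (4.4) is of order $(\log n/n)^{1/2}$, and (4.5) gives the rate $n^{-1/2}$ in probability.

For $\delta=0$ and constant $Q$, condition (4.3) asks for a contrast above a constant. For fixed $\delta>0$ and $Q$, it holds for every $\Delta$ once $n$ is large. The tuning then depends on the image only through $\kappa$.

**Remark 4.2.** For Gaussian errors, case (ii) can be realized from one sample by the randomization device known as sample cloning; see Nemirovski (2000). Let $Z_0,\dots,Z_{k^*}$ be independent standard normal vectors with average $\overline Z$. The vectors $Y+\sqrt{k^*+1}\,(Z_k-\overline Z)$ are independent, with mean $\theta$ and variance $k^*+1$ in each coordinate. The cost is a factor of order $\sqrt{\log n}$ in the noise level.

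The proof of Theorem 4.3 occupies the next two subsections.

### 4.3 Separation by the memory step

Take $\sigma=1$; the other case is symmetric. Choose $b>0$ such that
$$K_{\rm loc}(1/4)\,|B(y,\kappa h/16)|\ge bh^d\qquad(y\in\mathcal X,\ 0<h\le m). \tag{4.6}$$
Choose $\gamma\in(0,\kappa/5]$ such that $\kappa bh_k^d/\overline N_i^{(k)}\ge5\gamma$ for all $i$ and $k\le k^*$. Put $\omega=\beta\gamma/(2q)$. These constants do not depend on $Q$.

Let $k_1,k_2,k_3$ be the smallest integers $k\ge0$ satisfying, respectively,
$$t_k\le2q\Delta/\beta,\qquad C_1t_k\le\gamma\Delta,\qquad\varkappa Qt_k<\sqrt b\,\gamma\Delta .$$
For large $Q_0$ we have $k_1\le k_2\le k_3$. The number $h_{k_3}^d$ lies between two constant multiples of $\max\{1,\lambda/\Delta^2\}$. We can therefore fix $C_2$ so that
$$2gh_{k_3}\le R\le Ch_{k_3}. \tag{4.7}$$

If $\mathcal B\subseteq A$, Lemma 4.2 shows that $\widehat\theta_x^{(T)}$ is the nonadaptive estimate on the event (4.1). The theorem then follows from Lemma 4.1(a), Proposition 6.2(a) and $\operatorname{Var}\varepsilon_j\le1$. From now on let $\mathcal B$ meet $A^c$. Then $gh_T>R$, and hence
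$$T>k_3,\qquad t_{k_3}\le\gamma\Delta\le\kappa\Delta\le D,\qquad|\theta_j-\theta_x|\le\Delta\ \text{ on }\mathcal B. \tag{4.8}$$

Put $\mathcal B_k=B(x,r_T-r_k)$. These sets decrease with $k$, and $\mathcal B_T=\{x\}$. For $i\in\mathcal B_k$ we have $B(i,r_k)\subseteq\mathcal B$ and, if $k\ge1$, $B(i,2h_k)\subseteq\mathcal B_{k-1}$. Let $s=s_{k_1}$. A *block* is a set of design points sharing the same value of $[i]_{k_1}$.

The next result covers all foreign points, including those adjacent to the edge.

**Proposition 4.4.** *On the event (4.1) the following hold.*

*(a) Two points of $\mathcal B_{k_1}$ in the same block have the same state at every step $k\ge k_1$.*

*(b) For all $j\in A^c\cap\mathcal B_{k_2}$ and $k\ge k_2$, $\ \widehat\theta_j^{(k)}\ge\theta_x+2\gamma\Delta$.*

*Proof.* At step $k_1$ the state of each $i\in\mathcal B_{k_1}$ is nonadaptive. This is trivial if $k_1=0$. Otherwise $t_{k_1}>2\Delta/\beta$, and Lemma 4.2 applies with $v=\theta_x$. This state depends on $i$ only through $[i]_{k_1}$. Each later update depends on $i$ only through its state and $[i]_k$. Since the rounding grids are nested, (a) follows.

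We claim that for $k_1\le k\le k_2$ and $i\in\mathcal B_k$,
$$\widehat\theta_i^{(k)}\ \text{ is a convex combination of }\ \check\theta_i^{(k_1)},\dots,\check\theta_i^{(k)}. \tag{4.9}$$
This holds for $k=k_1$. Suppose it holds for $k-1<k_2$. Since $\omega t_{k_1}\le\gamma\Delta$, (4.1) and (4.8) put all estimates of step $k-1$ on $\mathcal B_{k-1}$ within $2\Delta$ of $\theta_x$. By the definition of $k_2$,
$$4\Delta<4C_1t_{k-1}/\gamma\le2\beta Qt_{k-1}$$
once $Q_0\ge2C_1/(\beta\gamma)$. Lemma 4.1(c) gives $\widetilde\theta_i^{(k)}=\check\theta_i^{(k)}$ on $\mathcal B_k$, which proves (4.9).

Now let $j\in A^c\cap\mathcal B_{k_2}$ and $k_1\le l\le k_2$. By A4 with $h=h_l/4$, and by (4.6), the set $A^c$ carries location weight at least $bh_l^d$ in the window of $j$. On $A\cap\mathcal B$ the parameter is at least $\theta_x-\gamma\Delta$. Hence $\overline\theta_j^{(l)}\ge\theta_x+4\gamma\Delta$ and $\check\theta_j^{(l)}\ge\theta_x+3\gamma\Delta$. By (4.9), the last bound also holds for $\widehat\theta_j^{(k_2)}$. All later steps together change this estimate by at most $C_1t_{k_2}\le\gamma\Delta$. □

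### 4.4 Propagation along the edge

Split $A$ into its core and its layer,
$$A^\circ=\{j\in A:\operatorname{dist}(j,A^c)>R\},\qquad\Lambda=A\setminus A^\circ .$$
We do not follow the estimates in $\Lambda$. Instead we bound the noise for every selection that the procedure could make there.

Put $y_k=b\beta t_kh_k^d/4$. In case (i), let $\Omega$ be the event that (4.1) holds and that, for all $i\in\mathcal B$ and $k_3<k\le T$,
$$\Bigl|\sum_{j\in A^\circ}\overline w_{ij}^{(k)}\varepsilon_j\Bigr|\le y_k,\qquad\sum_{\text{blocks }S}\Bigl|\sum_{j\in S\cap\Lambda}\overline w_{ij}^{(k)}\varepsilon_j\Bigr|\le y_k. \tag{4.10}$$
In case (ii), replace (4.10) by
$$\Bigl|\sum_jw_{ij}^{(k)}\varepsilon_j\Bigr|\le2y_k, \tag{4.11}$$
where $\varepsilon$ is the noise of the $k$th copy. Proposition 6.2 shows that $\mathbf P(\Omega)\ge1-n^{-3}$ in both cases.

**Proposition 4.5.** *On $\Omega$, for $k_3\le k\le T$ and $i\in A^\circ\cap\mathcal B_k$,*
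$$|\widehat\theta_i^{(k)}-\theta_x|\le\beta t_k,\qquad N_i^{(k)}\ge bh_k^d .$$

*Proof.* For $k=k_3$, (4.7) gives $B(i,r_k)\subseteq A\cap\mathcal B$, so Lemma 4.2 applies. Let $k>k_3$, assume the assertion for $k-1$, and fix $i\in A^\circ\cap\mathcal B_k$. The window of $i$ lies in $\mathcal B_{k-1}$.

*The weights.* Consider the three kinds of points $j$ in this window.

- For $j\in A^\circ$, Lemma 4.1(c) gives $w_{ij}^{(k)}=\overline w_{ij}^{(k)}$.
- For $j\in A^c$, Proposition 4.4(b) and $\beta t_{k-1}\le\gamma\Delta$ show that the two estimates differ by at least $\gamma\Delta$. The definition of $k_3$ gives $bh_{k-1}^d\gamma^2\Delta^2>\varkappa^2\lambda$. Thus $w_{ij}^{(k)}=0$ by Lemma 4.1(d).
- For $j\in\Lambda$, we have $w_{ij}^{(k)}=\overline w_{ij}^{(k)}v_j$ with $v_j\in[0,1]$. By Proposition 4.4(a), $v_j$ is constant on the part of each block inside the window.

Consequently (4.10) implies (4.11) for this $i$ and $k$.

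*The sum of the weights.* We show that $B(i,h_k/4)$ contains a ball of radius $\kappa h_k/16$ on which $w_{ij}^{(k)}=\overline w_{ij}^{(k)}$. By (3.1) and (4.6), this gives $\widetilde N_i^{(k)}\ge bh_k^d$.

If $h_k\ge8R/\kappa$, take $B(y,\kappa h_k/4)\subseteq A\cap B(i,h_k/4)$ from A4. The concentric ball of half the radius lies in $A^\circ$, which suffices.

If $h_k<8R/\kappa$, take the ball $B(i,\kappa h_k/16)$. Each of its points $j$ satisfies $B(j,R/2)\subseteq A$. Let $l$ be the largest index $l\le k-1$ with $gh_l\le R/2$; it exists by (4.7). Either $l=k-1$, or $h_l>R/(2ga)>\kappa h_{k-1}/(16g)$. In both cases $t_l\le(16g/\kappa)^{d/2}t_{k-1}$. Lemma 4.2 at step $l$ and Lemma 4.1(a) give
$$|\widehat\theta_j^{(k-1)}-\theta_x|\le(\beta+C_1)t_l\le\beta Qt_{k-1}$$
for large $Q_0$. So Lemma 4.1(c) applies to $i$ and $j$.

*The update.* All positive weights lie in $A\cap\mathcal B$. By A3 and (4.11),
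$$|\widetilde\theta_i^{(k)}-\theta_x|\le\beta t_T/4+2y_k/(bh_k^d)\le\beta t_k .$$
The step is accepted by Lemma 4.1(b). This completes the induction. □

*Proof of Theorem 4.3.* Apply Proposition 4.5 with $k=T$ and $i=x$, and then Lemma 4.1(a). This gives (4.4).

In the setting of (4.5), the last proof shows more. On $\Omega$, the quantity $bh_T^d|\widehat\theta_x^{(T)}-\theta_x|$ is at most the sum of the two left-hand sides in (4.10). Let $V$ be the number of points of $\Lambda\cap B(x,2h_T)$ and $J$ the number of blocks meeting this set. Since $\operatorname{Var}\varepsilon_j\le1$, the expectation of that sum is at most $Ch_T^{d/2}+\sqrt{JV}$. By (6.2) and (6.3) below,
$$\sqrt{JV}\le Ch_T^{d/2}(R/s)^{d/2}\le CQ\delta^{-d/2}h_T^{d/2}.$$
This proves (4.5). □

### 4.5 Rate of estimation for piecewise smooth images

Let $\mathcal X$ be partitioned into regions $A_1,A_2,\dots$, and let $\theta_j=f_j+v_l$ for $j\in A_l$. Assume, with $L\ge0$ and $\alpha\in(0,1]$, that
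$$|f_i-f_j|\le L(|i-j|/m)^\alpha,\qquad\kappa\Delta\le|v_l-v_{l'}|\le\Delta\quad(l\ne l').$$
Assume that each region satisfies A4 for all $i\in\mathcal X$ and $h\le m$. Assume also that $\partial A_l\cap B(i,h)$ can be covered by $\kappa^{-1}(h/r)^{d-1}$ balls of radius $r$ whenever $1\le r\le h$. Let $H_x$ be the supremum of the radii $h\le m$ for which $B(x,h)$ meets at most two regions.

**Corollary 4.6.** *Let $d\le2$ and assume A1 and A2. With suitable constants $C_2,C_3,Q_0$, let $Q\ge Q_0$ and $\tau\ge C_3\log n$, and let (4.3) hold. Then, with probability at least $1-n^{-2}$,*
$$|\widehat\theta_x-\theta_x|\le C\Bigl\{L^{\frac d{2\alpha+d}}(\tau/n)^{\frac\alpha{2\alpha+d}}+\bigl(\tau/H_x^d\bigr)^{1/2}\Bigr\}$$
*simultaneously for all $x$ at distance more than $R$ from the other regions.*

*Proof.* Let $T$ be the largest index with $gh_T<H_x$ and $L(gh_T/m)^\alpha\le\beta t_T/4$. By maximality, $t_T$ is at most a constant times the expression in braces. If there is no such index, the same is true of $t_0$, and (4.1) with Lemma 4.1(a) gives the assertion.

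Let $A$ be the region of $x$. The ball $\mathcal B$ meets at most one other region. If it meets one, then $gh_T>R$, which implies $t_T\le\kappa\Delta$ for large $Q_0$. Thus A3 holds with $2\Delta$ and $\kappa/4$ in place of $\Delta$ and $\kappa$. Condition A5 holds because $d-1\le d/2$. Apply Theorem 4.3 and take a union bound over $x$. □

For two regions, $H_x=m$. The bound is then the usual adaptive pointwise rate for a Hölder function without any edge.

**Remark 4.3.** No choice of bandwidth has this property. Consider Gaussian regression and a point at distance $\rho$ from a straight edge that halves the cube. The nonadaptive estimate has variance at least $c\rho^{-d}$ if $h\le8\rho$, and bias at least $c\Delta$ otherwise.

**Remark 4.4.** The order of $R$ cannot be reduced. This follows by a standard argument; cf. Korostelev and Tsybakov (1993). Take Gaussian errors, $d=2$, and an integer $1\le\rho\le\sqrt m$. Attach to a half-plane of height $\Delta$ one of $c\sqrt m$ disjoint squares of side $2\rho+1$. An estimate with error below $\Delta/2$ at all points farther than $\rho$ from the other region identifies the square. The divergence between two such images is $(2\rho+1)^2\Delta^2$. If $\rho^2\Delta^2\le c\log n$ and $n$ is large, Fano's inequality shows that any estimate fails with probability at least $1/2$ on one of them.

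## 5 Failure of propagation in dimension three and higher

In this section $d\ge3$ and the model is that of Example 2.1. We take $K_{\rm loc}=K_{\rm st}=K_{\rm me}=\mathbf 1_{[0,1]}$, $\delta=0$, and any $a\in(1,\sqrt2]$. The image is
$$\theta_j=0\ \text{ on }A=\{j:j_1\ge m/2\},\qquad\theta_j=\Delta\ \text{ on }A^c .$$

**Theorem 5.1.** *Fix $\nu\in(0,1/d)$ and put $\rho=n^\nu$. Let $Q$ be any sufficiently large constant outside a certain discrete set. Let $\tau=C_\tau\log n$ and $\lambda=Q^2\tau$, where $C_\tau$ is sufficiently large depending on $Q$ and $\nu$. Then there are contrasts $\Delta=\Delta_n>\sqrt{2\lambda}$ for which, with probability tending to one,*
$$\widehat\theta_x-\theta_x\le-c\sqrt{\tau/\rho^d}$$
*at every $x\in A$ that lies within $m/4$ of the center of the cube and satisfies $2\le\operatorname{dist}(x,A^c)\le\rho$.*

**Remark 5.1.** This image satisfies every assumption of Theorem 4.3(i) except A5, and $R$ is a constant. With the same parameters, the resampled procedure has error at most $C\sqrt{\tau/n}$ outside the layer. At distance $\rho$, the error with one sample is larger by a factor of order at least $n^{(1-\nu d)/2}$, and it matches the upper bound stated after Lemma 4.2. Yet thresholding the $Y_j$ at $\Delta/2$ recovers the partition exactly with probability tending to one.

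*Proof.* The contrast will be such that a few edge points with large positive noise are expelled from $A$. Their absence biases the remaining observations downwards.

Let $F$ be the set of points of $A$ at distance one from $A^c$. For $j\in F$, let $j'$ be its neighbor in $A^c$. Put
$$\ell=\sqrt{2\lambda},\qquad\Delta=\ell+u,\qquad\zeta=3\sqrt{\log n},\qquad\Pi=\{j\in F:\varepsilon_j-\varepsilon_{j'}\ge u\}.$$
For $j\in\Pi$, call both $j$ and $j'$ *marked*. The points of $F$ belong to $\Pi$ independently, with probability $p=\mathbf P(\mathcal N(0,2)\ge u)$.

Constants are chosen in the following order: a small $\beta_1$, a large integer $k'$, then $Q$, and then $C_\tau$. Finally $n\to\infty$. Unsubscripted constants $c,C$ depend only on $d$ and $a$.

Let $k_0$ be the first step with $h_{k_0}\ge2\rho$, and put $T=k_0+k'$. Then $h_T=o(m)$. By continuity, for large $n$ we can choose $u\ge2$ such that
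$$up=\beta_1t_{k_0}h_{k_0}=n^{-\nu(d/2-1)+o(1)} .$$
Then $u^2=(2\nu(d-2)+o(1))\log n$. In particular $u\le\zeta=O(u)$. The size of the selection bias at step $k$ will be
$$\mu_k:=up/h_k=\beta_1t_k\,(h_k/h_{k_0})^{d/2-1}. \tag{5.1}$$

**Step 1. A lattice inequality.** Let $\overline N_k$ be the number of points of $\mathbb Z^d$ in the ball of radius $h_k$ about the origin. Let $M_k$ count those with nonnegative first coordinate. Let $k_a$ be the first step with $h_k\ge1$. Before this step no state changes. Since $h_{k_a}<\sqrt2$, a window at step $k_a$ consists of a point and its nearest neighbors.

Put $G_k=(M_k+1)/\overline N_k^{1/2}$, so that $G_k\to\infty$. The excluded values of $Q$ are the numbers $G_k$. Let $k^\circ$ be the first $k\ge k_a$ with $G_k>Q$. It tends to infinity with $Q$.

We use the classical lattice point estimate $\overline N_k=v_dh_k^d+o(h_k^{d-1})$, where $v_d$ is the volume of the unit ball; see Hlawka (1950). Counting the central hyperplane separately gives
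$$M_k+1=\tfrac12v_dh_k^d\bigl(1+(c_d+o(1))/h_k\bigr),\qquad c_d=v_{d-1}/v_d .$$
Therefore, for large $k$,
$$\frac{M_k+1}{\overline N_{k+1}^{1/2}\,G_{k-1}}=1-\frac{c_d(a-1)+o(1)}{h_k}<1 .$$
For large $Q$ we thus have $k^\circ>k_a$ and
$$G_k<Q\quad(k_a\le k<k^\circ),\qquad\frac{M_{k^\circ}+1}{\overline N_{k^\circ+1}^{1/2}}<Q<G_{k^\circ}. \tag{5.2}$$

**Step 2. The noise.** Put $r^\circ=2h_{k^\circ}+2$. Call $j\in\Pi$ *regular* if
$$|\varepsilon_j-u/2|\le u/10,\qquad|\varepsilon_{j'}+u/2|\le u/10,$$
and $|\varepsilon_y|\le u/10$ for all other $y\in B(j,r^\circ)$. Let $\Pi_*$ be the set of points of $\Pi$ that are not regular.

The two displayed conditions hold if $u\le\varepsilon_j-\varepsilon_{j'}\le1.1u$ and $|\varepsilon_j+\varepsilon_{j'}|\le0.1u$. The sum and the difference are independent, and $u\to\infty$. Hence $\mathbf P(j\in\Pi_*)=o(p)$. The set $F$ splits into a number of classes depending only on $Q$, $d$ and $a$, within each of which the events $\{j\in\Pi_*\}$ are independent.

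For a window $U=B(i,h_k)$ with $k_a\le k\le T$, write $f_U=|F\cap U|\le Ch_k^{d-1}$. Chernoff's bounds show that, with probability tending to one, all these windows satisfy
$$\tfrac12pf_U-C\log n\le|\Pi\cap U|\le2pf_U+C\log n,\qquad|\Pi_*\cap U|\le o(1)\,pf_U+C_Q\log n. \tag{5.3}$$
If $h_k\le\log^2n$, then $pf_U$ is at most a negative power of $n$. Since $\mathbf P(|\Pi\cap U|\ge l)\le(pf_U)^l$, we may also assume $|\Pi\cap U|\le C_\nu$ for these windows. By the Gaussian tail bound, we may further assume that $\max_j|\varepsilon_j|\le\zeta$, and that the noise sums over $U\cap A$ and $U\cap A^c$ are at most $\zeta|U|^{1/2}$ in absolute value.

We work on this event. For any prescribed $\xi>0$ and large $C_\tau$, it follows that
$$\Bigl|\sum_{U\cap A}\varepsilon_j\Bigr|\le\xi t_kh_k^d,\qquad\sum_{\Pi\cap U}|\varepsilon_j|\le(C\mu_k+\xi t_k)h_k^d. \tag{5.4}$$
Indeed, $t_kh_k^d=\sqrt\tau\,h_k^{d/2}$ and $\zeta/\sqrt\tau=3C_\tau^{-1/2}$. For $h_k\le\log^2n$ the second sum is at most $C_\nu\zeta$. For larger $h_k$, bound it by $u|\Pi\cap U|+\zeta|\Pi_*\cap U|$ and use (5.3). By symmetry we may assume the corresponding bounds on the side of $A^c$.

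**Step 3. Unmarked points.** By Lemma 4.1(a), every estimate stays within $C\sqrt\tau$ of its true value. Estimates on opposite sides therefore differ by at least $\ell-2C\sqrt\tau$, which exceeds $\sqrt\lambda$ for large $Q$. Hence
$$\text{a point with }N_i^{(k-1)}\ge2\text{ gives no weight to the other side.} \tag{5.5}$$
At step $k_a$, the points $j$ and $j'$ give weight to each other exactly when $j\in\Pi$.

We claim that for $k_a\le k\le T$, an unmarked point $i$ gives weight zero to the other side and weight one to all unmarked points of its own side in its window. Marked points occupy only one hyperplane on each side, so this implies $\widetilde N_i^{(k)}\ge\max\{2,ch_k^d\}$. For $k\le k_0$ we claim in addition that the step is accepted and that $|\widehat\theta_i^{(k)}-\theta_i|\le\beta t_k$.

For $k\le k_0$ we use induction, starting from $|Y_i-\theta_i|\le\zeta\le\beta t_{k_a-1}$. The weights on the same side are given by Lemma 4.1(c). Those on the other side vanish at step $k_a$ because $i$ is unmarked, and later by (5.5). By (5.4) and (5.1),
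$$|\widetilde\theta_i^{(k)}-\theta_i|\le C(\mu_k+\xi t_k)\le C(\beta_1+\xi)t_k\le\beta t_k$$
for small $\beta_1$ and $\xi$. The step is accepted by Lemma 4.1(b).

For $k_0<k\le T$, Lemma 4.1(a) gives
$$|\widehat\theta_i^{(k-1)}-\theta_i|\le(\beta+C_1)t_{k_0}\le\beta Qt_{k-1}$$
at all unmarked points, provided $Q$ is large depending on $k'$. Moreover $N_i^{(k-1)}$ equals $\widetilde N_i^{(l)}$ for some $l\in[k_0,k-1]$. By induction it is at least $\max\{2,ch_{k_0}^d\}$. Lemma 4.1(c) and (5.5) again give the claim.

**Step 4. Regular points are expelled.** Let $j$ be regular and within $m/3$ of the center of the cube. Up to step $T$, the windows of $j$ and $j'$ do not reach the sides of the cube. We show that both points reject the steps $k_a\le k<k^\circ$ and accept step $k^\circ$.

Let $k_a\le k\le k^\circ$, and suppose both still have their initial states. Since $N_j^{(k-1)}=1$, the point $j$ gives weight one to those points of its window whose estimates are within $\ell$ of $\varepsilon_j$. These include $j'$ and all $M_k$ points of $A$.

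Any other point $y\in A^c$ of the window is unmarked, and occurs only if $k>k_a$. By Step 3, $\widehat\theta_y^{(k-1)}-\Delta$ is an average of at least two noise values from $A^c\cap B(j,r^\circ)$. At most one of them is $\varepsilon_{j'}$, so the average is at least $-0.35u$. Hence
$$\widehat\theta_y^{(k-1)}-\varepsilon_j\ge\ell+u-0.35u-0.6u>\ell,$$
and $y$ gets weight zero. It follows that
$$\Bigl|\widetilde\theta_j^{(k)}-\frac{Q\sqrt{2\tau}}{M_k+1}\Bigr|\le2\zeta .$$
The step is accepted exactly when $|\widetilde\theta_j^{(k)}-\varepsilon_j|\le(2\tau/\overline N_k)^{1/2}$. The finitely many inequalities in (5.2) are strict, and $\zeta/\sqrt\tau$ is as small as we please. So $j$ rejects for $k<k^\circ$ and accepts for $k=k^\circ$. The argument for $j'$ is symmetric, which completes this induction.

After step $k^\circ$ we have $N_j\ge2$. By (5.5), $|\widetilde\theta_j^{(k)}|\le\zeta$ as long as the state of $j$ is unchanged. By (5.2), for all $k>k^\circ$,
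$$\frac{Q\sqrt{2\tau}}{M_{k^\circ}+1}-\Bigl(\frac{2\tau}{\overline N_k}\Bigr)^{1/2}\ge c_Q\sqrt\tau>4\zeta .$$
Thus $j$ rejects all steps $k^\circ<k\le T$, and its estimate stays above $c_Q\sqrt\tau/2$.

**Step 5. The bias is frozen.** Let $x$ be as in the theorem. It is unmarked, since $x\in A\setminus F$. Let $k_0\le k\le T$ and $U=B(x,h_k)$.

By Step 3, $N_x^{(k-1)}\ge c\rho^d\to\infty$ and $\widehat\theta_x^{(k-1)}=o(\sqrt\tau)$. By Step 4, $x$ therefore gives weight zero to all regular points of $U$. Since $h_k\ge2\rho$, we have $f_U\ge ch_k^{d-1}$, and $pf_U$ is at least a positive power of $n$. Using (5.3) and (5.4),
$$\sum_jw_{xj}^{(k)}Y_j\le\sum_{U\cap A}\varepsilon_j-0.4u\,|(\Pi\setminus\Pi_*)\cap U|+\zeta\,|\Pi_*\cap U|\le(\xi t_k-c\mu_k)h_k^d .$$
Here $\mu_k\ge\beta_1t_k$ and $\widetilde N_x^{(k)}\le Ch_k^d$. For small $\xi$ we obtain
$$\widetilde\theta_x^{(k)}\le-c\mu_k\le-c\mu_T,\qquad k_0\le k\le T .$$
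Step $k_0$ is accepted at $x$, so $\widehat\theta_x^{(T)}$ is one of these values. By (5.1),
$$\widehat\theta_x^{(T)}\le-c\beta_1a^{k'(d/2-1)}\,t_T .$$
Since $d>2$, we can choose $k'$, depending only on $d$ and $a$, so that the right side is at most $-(C_1+1)t_T$. Lemma 4.1(a) then gives $\widehat\theta_x\le-t_T\le-c\sqrt{\tau/\rho^d}$. □

## 6 Exponential bounds for the core and the layer

**Lemma 6.1.** *Assume A1. Let $w_j\in[-1,1]$ be deterministic with $\sum_jw_j^2\le V$. Then for $y>0$,*
$$\mathbf P\Bigl(\Bigl|\sum_jw_j\varepsilon_j\Bigr|>y\Bigr)\le2\exp\Bigl(-\tfrac12\min\{y^2/V,\ yD\}\Bigr). \tag{6.1}$$

*Proof.* Each tail is at most $\exp(-zy+z^2V/2)$ for $0\le z\le D$. Take $z=\min\{y/V,D\}$. □

The layer is handled by a union bound over the selections available to the procedure. Counting arguments of this kind are standard in adaptive data analysis; see Dwork et al. (2015). Here Proposition 4.4(a) makes the count independent of the number of iterations.

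**Proposition 6.2.** *Under the assumptions of Theorem 4.3 with $C_3$ large, each of the following fails with probability at most $4e^{-c\tau}$ for a given pair $(i,k)$ in its stated range:*

*(a) the inequality in (4.1);*

*(b) in case (i), and given (4.8), the inequalities (4.10);*

*(c) in case (ii), and given (4.8), the inequality (4.11).*

*Consequently $\mathbf P(\Omega)\ge1-n^{-3}$.*

*Proof.* (a) There is nothing to prove if $\omega t_k\ge D$. Otherwise apply (6.1) with $V=\overline N_i^{(k)}$ and $y=\omega t_k\overline N_i^{(k)}$. Both terms in the minimum are at least $\omega^2t_k^2\overline N_i^{(k)}\ge c\tau$. The projection does not increase the error, because $\overline\theta_i^{(k)}\in\Theta$.

(b) For the first inequality in (4.10), apply (6.1) with $V=Ch_k^d$ and $y=y_k$. Since $D\ge t_k$ by (4.8), the exponent is at least $c\tau$.

For the second, put $n_k=(h_k/R)^{d/2}$. By (4.7), $n_k\ge c$. Every point of $\Lambda$ is within $R$ of $\partial A$, since a nearest point of $A^c$ has a neighbor in $A$. By A5 with $h=2h_k+R$, the set $\Lambda\cap B(i,2h_k)$ is covered by $Cn_k$ balls of radius $2R$. Let $V$ be its number of points and $J$ the number of blocks meeting it. As $s\le R$,
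$$V\le Cn_kR^d,\qquad J\le Cn_k(R/s)^d. \tag{6.2}$$
We have $s\ge\max\{1,\delta h_{k_1}/2\}$ and $h_{k_1}^d\ge c\max\{1,\tau/\Delta^2\}$. Together with (4.2), this gives
$$(R/s)^d\le C\min\{1+\lambda/\Delta^2,\ Q^2\delta^{-d}\}. \tag{6.3}$$
By (4.3) and $\tau\ge C_3\log2$, it follows that $J\le Cn_k\tau/C_3$.

The sum of absolute values in (4.10) is the maximum of $2^J$ linear forms in the noise, one for each choice of signs on the blocks. Each form has deterministic coefficients in $[-1,1]$, at most $V$ of them nonzero. Now $y_k=c\sqrt\tau\,R^{d/2}n_k$, and $D\ge t_{k_3}\ge\sqrt{\tau/R^d}$. Hence
$$\min\{y_k^2/V,\ y_kD\}\ge c\tau n_k .$$
By (6.1), the failure probability is at most
$$2^{J+1}e^{-c\tau n_k}\le2\exp\{-(c-C/C_3)\tau n_k\}.$$
For large $C_3$ this is at most $2e^{-c'\tau}$, with $c'>0$ independent of $C_3$.

(c) The weights of step $k$ are determined by the earlier copies of the sample. Condition on these copies and argue as for the first inequality in (4.10).

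Finally, there are at most $n(k^*+1)\le Cn\log n$ pairs $(i,k)$, and $\tau\ge C_3\log n$. □

## 7 Conclusion and outlook

In one and two dimensions, the PS iteration uses the whole homogeneous region, even when single observations cannot be classified reliably. The memory step, introduced for stability, is what yields exact separation in our proof. In higher dimensions separation can be just as exact while the estimate is still biased, because the procedure selects observations near the edge according to their own noise. An analysis under S0 cannot detect this effect.

Several questions remain open. For contrasts below a constant, our one-sample result needs rounded window centers, and we do not know whether rounding can be dropped. The results assume kernels with a plateau and a large ratio $\lambda/\tau$. They do not cover the default kernels of PS2006 or the variant without a memory step that is common in applications. Theorem 5.1 is a worst-case statement for uniform kernels and a specially chosen contrast. We expect the same bias for typical curved surfaces at a fixed contrast, but have not proved this.
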